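# Matrix Linear Discriminant Analysis under an Arbitrary Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well two Gaussian populations of $p\times q$ matrices can be classified when the discriminant matrix has low rank and the covariance is arbitrary and unknown. For a rank-$r$ discriminant with random Gaussian factors, the optimal excess misclassification risk is of order $k_n/n$ for each individual covariance, where $k_n$ is an explicit effective dimension. There are no logarithmic factors, and the constants do not depend on the covariance, the dimensions or the rank. A weighted nuclear norm program attains excess risk $(k_n/n)^{1/2}$ in polynomial time, so it is Bayes consistent whenever any classifier is. In particular, $r(p+q)=o(n)$ suffices for every covariance.

## 1 Introduction

Electroencephalography and other imaging technologies record a matrix for each subject, and these matrices are often used to predict a diagnosis. Hu, Shen, Zhou and Kong (2020) proposed a linear discriminant analysis (LDA) for such data based on nuclear norm penalized least squares. Their model takes the discriminant matrix to have low rank and leaves the $pq\times pq$ covariance unstructured. Their consistency theory, however, needs eigenvalues bounded away from zero and infinity, and $\max(p,q)=o\{n/(r\log^3n)\}$. Smooth images violate the first condition. Their own application, with 81 training subjects and $256\times64$ matrices, is far from the second. It is therefore natural to ask for which covariances a low-rank discriminant can be learned, and how fast.

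Existing results answer this for restricted covariances. Negahban and Wainwright (2011) obtained the rate $r(p+q)/n$ in matrix regression under restricted strong convexity. Pan, Mai and Zhang (2019) and Chen, Han and Li (2024) studied tensor classification with a separable covariance. Guionnet et al. (2025) and De and Kunisky (2025) studied thresholds for a random low-rank signal in noise with independent entries of unequal variance. For vector data, Dobriban and Wager (2018) combined a general covariance with a random signal. Chandrasekaran, Meka and Stavropoulos (2025) showed that sparse regression is tractable for essentially arbitrary designs when the support is random.

In this paper we adopt the last viewpoint: the discriminant is random and the covariance is arbitrary. Compared with the work above, we make three contributions. First, we find the optimal excess risk, up to constants, for every covariance. The lower bound allows the covariance to be known, while the matching estimator does not know it. Second, we give a polynomial-time classifier that is consistent exactly when consistency is possible. Third, we show that the unweighted nuclear norm does not have this property. The polynomial-time rate is the square root of the optimal one, and we do not close that gap.

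Several ingredients have earlier sources. Weighting the nuclear norm by smoothed marginals comes from matrix completion (Salakhutdinov and Srebro, 2010; Foygel et al., 2011), as does the use of sign-pattern counting for low-rank classes (Srebro, Alon and Jaakkola, 2004). A logarithm is removed by the small-ball theorem of Akbas and Sra (2026). The main new step is Theorem 2, which makes the upper and lower bounds meet. It is a metric analogue of the theorem of Flanders (1962) on spaces of matrices of bounded rank; see also Fortin and Reutenauer (2004).

## 2 Method

We first fix notation. Let $\langle M,N\rangle=\operatorname{tr}(M^TN)$, and let $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$ be the Frobenius, spectral and nuclear norms. A $pq\times pq$ matrix $\Sigma$ acts on $p\times q$ matrices through vectorization, and $\|B\|_\Sigma^2=\langle B,\Sigma B\rangle$. The conjugate transpose is $M^*$ and the semidefinite order is $\preceq$.

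There are two equally likely classes, with $X\mid G=g\sim N(\mu_g,\Sigma)$. Put
$$d=\mu_2-\mu_1,\qquad B_0=\Sigma^{-1}d,\qquad \Delta=\|B_0\|_\Sigma .$$
The Bayes error is $\Phi(-\Delta/2)$. The excess risk $\mathcal E$ of a fitted classifier is its error on a new subject minus the Bayes error.

We observe $3n$ subjects per class, $n\ge2$, and the rank parameter $r$ is given. From $n$ subjects per class we compute the means $\bar X_1,\bar X_2$, their difference $\hat d=\bar X_2-\bar X_1$, and the unbiased pooled covariance $S$. The other subjects are paired within classes. Their differences, divided by $\sqrt2$, are independent $N(0,\Sigma)$ matrices $W_1,\dots,W_{2n}$.

**Step 1: choose rows and columns.** Draw a $q\times r$ matrix $F$ with independent standard complex normal entries, and set
$$\xi_i=r^{-1/2}\operatorname{vec}(W_i\bar F),\qquad \hat K=\Big(I+\sum_{i=1}^n\xi_i\xi_i^*\Big)^{-1}.$$
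For a $pr\times pr$ matrix $K$, let $\operatorname{av}(K)$ be the average of its $r$ diagonal $p\times p$ blocks. Take the eigenvectors of $\operatorname{av}(\hat K)$ with eigenvalue below $1/2$. Let $P$ be the orthogonal projection onto the span of their real and imaginary parts. The same construction with the $W_i^T$ gives a projection $Q$ on $\mathbb R^q$. Write
$$\Pi B=B-PBQ,\qquad m=\operatorname{rank}P+\operatorname{rank}Q .$$

**Step 2: compute weights.** Set
$$A_1=\frac1n\sum_{i>n}PW_iQW_i^TP+\frac Pm,\qquad A_2=\frac1n\sum_{i>n}QW_i^TPW_iQ+\frac Qm,$$
and $\|B\|_w=\sqrt m\,\|A_1^{1/2}BA_2^{1/2}\|_*$. If $m=0$, put $\|B\|_w=0$. This seminorm depends only on $PBQ$.

**Step 3: fit.** Let
$$L(B)=\tfrac12\|B\|_S^2+\tfrac18(\langle\hat d,B\rangle-4)^2 .$$
Apart from the divisor of $S$, this is the least squares loss of Hu et al. with the intercept profiled out. We consider two estimators:
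$$\hat B_{\rm rank}=\operatorname*{arg\,min}_{\operatorname{rank}(PBQ)\le r}\ L(B)+\frac{\|\Pi B\|_F^2}{2n},\tag{1}$$
$$\hat B_{\rm conv}=\operatorname*{arg\,min}_{B}\ L(B)+\frac{\|\Pi B\|_F^2}{2n}+\frac{\omega}{\sqrt n}\|B\|_w .\tag{2}$$
Here $\omega$ is a sufficiently large absolute constant, and any feasible point within $1/n$ of the infimum may be used. Both estimators exploit low rank on the block $PBQ$ and apply ridge shrinkage elsewhere. Problem (2) is a convex quadratic plus a nuclear norm, so it can be solved to this accuracy in polynomial time.

A new $X$ is assigned to class 2 when $\langle X-(\bar X_1+\bar X_2)/2,\hat B\rangle>0$.

## 3 Theory

We make the following assumptions.

* **(A1)** $\Sigma$ is positive definite and $\operatorname{tr}\Sigma=1$.
* **(A2)** $B_0=t\,r^{-1/2}UV^T$, where $t>0$ is fixed and $U\in\mathbb R^{p\times r}$, $V\in\mathbb R^{q\times r}$ have independent standard normal entries. The mean $\mu_1$ is fixed and $\mu_2=\mu_1+\Sigma B_0$.

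The trace condition only fixes the units. An unknown trace can be estimated within a factor of two from further pairs, which changes only constants. Under (A2) the singular subspaces of $B_0$ are uniformly distributed and $E\Delta^2=t^2$. Probabilities below are over $B_0$, the data and Step 1 jointly.

**Definition 1.** For $A\succeq0$ let $\operatorname{df}(A)=\operatorname{tr}\{nA(I+nA)^{-1}\}$. For orthogonal projections $P,Q$, with $\Pi$ as above, let
$$k(P,Q)=r(\operatorname{rank}P+\operatorname{rank}Q)+\operatorname{df}(\Pi\Sigma\Pi).$$
The *effective dimension* is $k_n=\min_{P,Q}k(P,Q)$.

The first term counts the parameters of a low-rank block. The second is the ridge degrees of freedom outside that block. Since $1/2\le\operatorname{df}(\Sigma)\le n$, we have
$$1/2\le k_n\le\min\{r(p+q),\operatorname{df}(\Sigma)\}\le n.\tag{3}$$

**Theorem 1.** *Suppose that (A1) and (A2) hold.*

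*(a) For each $\delta\in(0,1)$ there is $C=C(t,\delta)$ such that the classifier based on (1) satisfies*
$$\operatorname{pr}(\mathcal E\le Ck_n/n)\ge1-\delta .$$

*(b) There is $c=c(t)>0$ such that every classifier, even one given $\Sigma,\mu_1,r$ and $t$, satisfies*
$$\operatorname{pr}(\mathcal E\ge ck_n/n)\ge1/32 .$$

The two parts are linked by a second description of $k_n$. If $V$ were known, we would face a vector LDA problem with covariate $r^{-1/2}XV$. Let $\Gamma(V)$ be the within-class covariance of this covariate, and put
$$f(V)=\operatorname{df}\{\Gamma(V)\},\qquad \ell_1=Ef(V).$$
Define $\ell_2$ in the same way from $r^{-1/2}X^TU$.

**Theorem 2.** *For every $\Sigma$, $n$ and $r$,*
$$\max(\ell_1,\ell_2)\le k_n\le18(\ell_1+\ell_2).$$

Thus learning both factors under an unknown covariance is, up to constants, no harder than the harder of the two problems in which one factor and the covariance are revealed. We next turn to computation.

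**Theorem 3.** *Suppose that (A1) and (A2) hold. For each $\delta\in(0,1)$ there is $C=C(t,\delta)$ such that the classifier based on (2) satisfies*
$$\operatorname{pr}\{\mathcal E\le C(k_n/n)^{1/2}\}\ge1-\delta .$$
*Consequently, along any sequence $(n,p,q,r,\Sigma)$ with $t$ fixed, the following are equivalent:*

1. *some classifier has $\mathcal E\to0$ in probability;*
2. *$k_n/n\to0$;*
3. *the classifier based on (2) has $\mathcal E\to0$ in probability.*

In words, consistency is possible exactly when one can remove a block with $o(n/r)$ rows and columns, and then $o(n)$ principal components, and leave a vanishing share of the variance. By (3), $r(p+q)=o(n)$ is always sufficient.

**Remark 1.** Averaging over $B_0$ is what makes the covariance visible. For $r\le\min(p,q)$, the matrices of rank at most $r$ contain a linear space of dimension $r\max(p,q)$. After whitening, LDA on that space is the same problem for every $\Sigma$. On the other hand, Lemma 6 and (11) below, with $P=I$ and $Q=I$, give excess risk $O_p\{r(p+q)/n\}$ for (1). This holds for every $\Sigma$ and every fixed $B_0$ of rank at most $r$ with $\Delta\asymp1$.

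**Remark 2.** The preprint of Akbas and Sra is used only for Theorem 3. Replacing it by the noncommutative Khintchine inequality gives the same risk bound with $\omega$ and $C$ multiplied by $\sqrt{\log n}$.

## 4 Examples

### 4.1 Computing the effective dimension

Suppose first that $\Sigma$ has bounded condition number and $r\le\min(p,q)$. Either $P$ and $Q$ both have at least half of full rank, or $\Pi$ has rank at least $pq/2$. Hence $k_n\asymp\min\{n,r(p+q)\}$, the familiar rate.

Now let $r=1$, and let $X$ have independent entries with variances $\sigma_{ij}$ in some product basis. Then $\Gamma(V)$ is diagonal with entries $\sum_j\sigma_{ij}V_j^2$. Theorem 2, Jensen's inequality and Lemma 1(iii) give
$$k_n\asymp\sum_i\min\Big(1,n\sum_j\sigma_{ij}\Big)+\sum_j\min\Big(1,n\sum_i\sigma_{ij}\Big).$$
The table compares this with $\operatorname{df}(\Sigma)$, for $p=q\ge n$. The latter equals $k_n$ when $r>n$, so it represents an unstructured discriminant.

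| Spectrum | Optimal risk, rank one | Optimal risk, unstructured |
|---|---|---|
| $\sigma_{ij}\asymp(i+j)^{-\alpha}$, $\alpha>2$ | $n^{-(\alpha-2)/(\alpha-1)}$ | $n^{-(\alpha-2)/\alpha}$ |
| $\sigma_{ij}\asymp(ij)^{-\alpha}$, $\alpha>1$ | $n^{-(\alpha-1)/\alpha}$ | $n^{-(\alpha-1)/\alpha}\log n$ |

In both cases consistency is possible with $n\ll p+q$. Low rank gains a power of $n$ for the first spectrum, which models an isotropic smooth field. It gains only a logarithm for the second, which is separable.

### 4.2 The unweighted nuclear norm

The next example adapts a two-block construction of Salakhutdinov and Srebro (2010).

**Proposition 1.** *Let $r=1$, $p=q\to\infty$, $p=o(n)$ and $n=o(p^{4/3})$. Let $J$ be the coordinate projection onto the upper left $a\times a$ block, where $a=\lceil5\sqrt n\,\rceil$, and let $\Sigma=J/(2a^2)+I/(2p^2)$. Under (A2), nuclear norm penalized least squares on all $6n$ subjects satisfies*
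$$\mathcal E\ge\Phi(-t/\sqrt8)-\Phi(-t/2)-o_p(1),$$
*simultaneously for all positive tuning parameters and all intercepts.*

Here $k_n\le2p=o(n)$, so the classifier based on (2) is consistent.

## 5 Discussion

For a random low-rank discriminant, a single quantity determines the statistical difficulty of matrix LDA. Computation does not move the threshold for consistency, however ill-conditioned the covariance is.

Whether the rate $k_n/n$ is attainable in polynomial time for every covariance remains open. The square-root bound locates the consistency threshold exactly, but for quickly decaying spectra it can be weaker than the ridge rate. We have also restricted attention to balanced classes and fixed $t$. Growing separation would call for a separate study of error exponents.

## Appendix A. Primary lemmas and propositions

Constants $c,C$ are absolute unless stated otherwise.

**Lemma 1.** *(i) On Hermitian positive semidefinite matrices, $\operatorname{df}$ is monotone, concave and subadditive. Also $\operatorname{df}(A)\le\operatorname{rank}A$ and $\operatorname{df}(MM^*)=\operatorname{df}(M^*M)$.*

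*(ii) If $0\preceq\Omega\preceq I$, then $\operatorname{df}(A)\le n\operatorname{tr}(\Omega A)+\operatorname{tr}(I-\Omega)$.*

*(iii) If $Y$ is the squared norm of a nonzero centered Gaussian vector, then $\operatorname{pr}(Y\le xEY)\le\sqrt{ex}$. Hence $\operatorname{pr}(\Delta\le xt)\le2\sqrt{ex}$ under (A1) and (A2).*

*Proof.* Monotonicity and concavity follow from those of $x\mapsto nx/(1+nx)$. For subadditivity, use $(I+nA+nA')^{-1}\preceq(I+nA)^{-1}$ and its counterpart for $A'$. The other claims in (i) are immediate.

For (ii), $H=nA(I+nA)^{-1}$ satisfies $H\preceq nA$ and $H\preceq I$, and $\operatorname{tr}H=\operatorname{tr}(\Omega H)+\operatorname{tr}\{(I-\Omega)H\}$.

For (iii), $E\exp(-sY/EY)\le(1+2s)^{-1/2}$; apply Markov's inequality with $s=1/(2x)$. Use this for $\Delta^2$ given $V$, and then for $E(\Delta^2\mid V)$. ∎

The next lemma collects known results. We also use Gaussian concentration, Sudakov–Fernique comparison, Bernstein's inequality and Dudley's integral; see Vershynin (2018).

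**Lemma 2.** *(i) (Liaw et al., 2017.) Let $Y_1,\dots,Y_\nu$ be independent $N(0,\Sigma)$ and let $T$ be a bounded symmetric set. With probability at least $1-2e^{-u^2}$,*
$$\sup_{B\in T}\Big|\Big(\sum_i\langle Y_i,B\rangle^2\Big)^{1/2}-\sqrt\nu\,\|B\|_\Sigma\Big|\le C\Big(E\sup_T\langle Y_1,B\rangle+u\sup_T\|B\|_\Sigma\Big).$$

*(ii) (Koltchinskii and Lounici, 2017.) If $\Lambda\preceq I$ has trace $\tau$, the sample second moment $\hat\Lambda$ of $n$ independent $N(0,\Lambda)$ vectors satisfies $E\|\hat\Lambda-\Lambda\|_2\le C(\sqrt{\tau/n}+\tau/n)$.*

*(iii) (Warren, 1968; Vershynin, 2018, Section 8.3.) Any $N\ge\nu$ quadratic polynomials in $\nu$ real variables realize at most $(CN/\nu)^\nu$ sign patterns. A class of sets of VC dimension $v$ has $x$-packing number at most $(C/x)^{Cv}$ in $L^1$ of any probability measure, for $0<x\le1$.*

*(iv) (Akbas and Sra, 2026, Theorem 1.4.) If $H_j$ are symmetric $m\times m$ matrices with $\sum_jH_j^2\preceq I$ and the $g_j$ are independent standard normal, then $\operatorname{pr}(\|\sum_jg_jH_j\|_2\le4)\ge e^{-3m}$.*

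We now give the identity behind Theorem 2. For a real or complex $q\times r$ matrix $F$, let $T_FU=r^{-1/2}UF^T$. Then $\Gamma(F)=T_F^*\Sigma T_F$, and this formula extends $\Gamma$ and $f$ to complex arguments. Put
$$M=\sqrt n\,\Sigma^{1/2}T_F,\qquad K=(I+M^*M)^{-1},\qquad\Omega=(I+MM^*)^{-1},$$
so that
$$f(F)=\operatorname{tr}(I-K)=\operatorname{tr}(I-\Omega)=\operatorname{tr}(MKM^*).$$
For a $p\times p$ matrix $A$, let $\mathcal L_A$ be the map $B\mapsto AB$, and let $\Sigma[A]=\Sigma^{1/2}\mathcal L_A\Sigma^{1/2}$.

**Lemma 3.** *For standard complex normal $F$,*
$$E\,n\operatorname{tr}\{\Omega\,\Sigma[\operatorname{av}(K)]\}=Ef(F)\le2\ell_1 .$$

*Proof.* Write $M=\sum_{j,s}F_{js}M_{js}$, where $M_{js}=\sqrt n\,\Sigma^{1/2}T_{js}$ and $T_{js}U=r^{-1/2}Ue_se_j^T$. The Wirtinger derivative $\partial/\partial F_{js}$ annihilates $M^*$. Hence
$$\frac{\partial(MK)}{\partial F_{js}}=M_{js}K-MKM^*M_{js}K=\Omega M_{js}K .$$
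Complex Gaussian integration by parts states that $E(\bar F_{js}\phi)=E(\partial\phi/\partial F_{js})$. It applies because $MK$ and its first derivatives are bounded. Therefore
$$Ef(F)=\sum_{j,s}E\,\bar F_{js}\operatorname{tr}(MKM_{js}^*)=E\operatorname{tr}\Big(\Omega\sum_{j,s}M_{js}KM_{js}^*\Big).$$
If $K_{ss}$ is the $s$th diagonal block of $K$, then $T_{js}KT_{js}^*B=r^{-1}K_{ss}Be_je_j^T$. The inner sum is thus $n\Sigma[\operatorname{av}(K)]$, which proves the identity.

Finally, write $F=(V+iV')/\sqrt2$ with $V,V'$ real standard normal. Then $T_FT_F^*\preceq T_VT_V^*+T_{V'}T_{V'}^*$, so Lemma 1(i) gives $f(F)\le f(V)+f(V')$. ∎

**Lemma 4.** *We have $k_n\le18(\ell_1+\ell_2)$. Moreover, for each $\delta$ there are $c_\delta,C_\delta>0$ with the following property. If $\ell_1+\ell_2\le c_\delta n$, then the projections of Step 1 satisfy $k(P,Q)\le C_\delta(\ell_1+\ell_2)$ with probability at least $1-\delta$.*

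*Proof.* Let $K'$ satisfy $0\preceq K'\preceq I$ and $K'\preceq2K$, and construct $P$ from $K'$ as in Step 1. At most $2\operatorname{tr}(I-K')/r$ eigenvalues of $\operatorname{av}(K')$ are below $1/2$. Their eigenvectors lie in the complexified range of $P$. Hence
$$r\operatorname{rank}P\le4\operatorname{tr}(I-K'),\qquad I-P\preceq2\operatorname{av}(K')\preceq4\operatorname{av}(K).$$
By Lemma 1(ii),
$$r\operatorname{rank}P+\operatorname{df}(\Sigma[I-P])\le4\operatorname{tr}(I-K')+4n\operatorname{tr}\{\Omega\,\Sigma[\operatorname{av}(K)]\}+f(F).\tag{4}$$

The projection $\Pi$ is dominated by the sum of $B\mapsto(I-P)B$ and $B\mapsto B(I-Q)$. Also $\operatorname{df}(\Pi\Sigma\Pi)=\operatorname{df}(\Sigma^{1/2}\Pi\Sigma^{1/2})$. So $k(P,Q)$ is at most the left side of (4) plus its analogue for $Q$. With $K'=K$, Lemma 3 bounds the mean of (4) by $18\ell_1$. This proves the first claim.

Now take $K'=\hat K$. Given $F$, we have $\xi_i=T_F^*W_i$ and $E\xi_i\xi_i^*=\Gamma(F)$. Concavity gives $E\{\operatorname{tr}(I-\hat K)\mid F\}\le f(F)$, so the right side of (4) again has mean at most $18\ell_1$.

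It remains to check $\hat K\preceq2K$. The vectors $\sqrt nK^{1/2}\xi_i$ have second moment $I-K\preceq I$, with trace $f(F)$. Lemma 2(ii), applied to their stacked real and imaginary parts, gives
$$E\|K^{1/2}(\hat K^{-1}-K^{-1})K^{1/2}\|_2\le C(\sqrt{\ell_1/n}+\ell_1/n).$$
When this norm is at most $1/2$, we have $\hat K\preceq2K$. Markov's inequality, for both $P$ and $Q$, completes the proof. ∎

The next lemma replaces the usual restricted eigenvalue condition.

**Lemma 5.** *Let $Z$ be any centered Gaussian $p'\times q'$ matrix, let $m=p'+q'$, and let $s(B)^2=E\langle Z,B\rangle^2$.*

*(i) There is a random $\rho\ge0$ with $E\rho\le C\sqrt{rm}$ such that $\langle Z,B\rangle\le\rho\,s(B)$ whenever $\operatorname{rank}B\le2r$.*

*(ii) If $EZZ^T\preceq I$ and $EZ^TZ\preceq I$, there is a random $\rho\ge0$ with $E\rho\le\sqrt{6m}$ such that $\langle Z,B\rangle\le4\|B\|_*+\rho\,s(B)$ for all $B$.*

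*Proof.* (i) For fixed $X$, the quantity $\langle X,B\rangle$ is quadratic in the $2rm$ entries of the factors of $B$. By Lemma 2(iii), the half-spaces $\{X:\langle X,B\rangle>0\}$ have VC dimension at most $Crm$.

Suppose $s(B)=s(B')=1$. Under the law of $Z$, the two half-spaces disagree with probability $\varphi/\pi$, where $\varphi\ge s(B-B')$ is the angle between $B$ and $B'$ in the seminorm $s$. So $\{B:\operatorname{rank}B\le2r,\ s(B)=1\}$ has $x$-covering number at most $(C/x)^{Crm}$ in $s$. Dudley's integral bounds the expected supremum over this set by $C\sqrt{rm}$. Matrices with $s(B)=0$ contribute zero.

(ii) Write $Z=\sum_jg_jZ_j$ with $g$ standard normal, and let $\mathcal K=\{x:\|\sum_jx_jZ_j\|_2\le4\}$. Lemma 2(iv), applied to the symmetric dilations of the $Z_j$, gives $\operatorname{pr}(g\in\mathcal K)\ge e^{-3m}$.

The distance $\rho$ from $g$ to $\mathcal K$ is 1-Lipschitz, so $\operatorname{pr}(\rho=0)\le\exp\{-(E\rho)^2/2\}$. Hence $E\rho\le\sqrt{6m}$. If $x$ is the point of $\mathcal K$ nearest to $g$, then
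$$\langle Z,B\rangle=\Big\langle\sum_jx_jZ_j,B\Big\rangle+\sum_j(g_j-x_j)\langle Z_j,B\rangle\le4\|B\|_*+\rho\,s(B).\qquad∎$$

For the risk bound, let $W\sim N(0,\Sigma)$ and put $D_1=E(PWQW^TP)$ and $D_2=E(QW^TPWQ)$. We need the weights to satisfy
$$A_1\succeq D_1/2,\qquad A_2\succeq D_2/2.\tag{5}$$
The population least squares target is $B_\dagger=c_\Delta B_0$, where $c_\Delta=(1+\Delta^2/4)^{-1}$. It satisfies $\|B_\dagger\|_\Sigma\le1$.

**Lemma 6.** *Fix $B_0\neq0$ of rank at most $r$, projections $P,Q$, and, for (2), weights as in Step 2 satisfying (5). With $\Sigma_\Pi=\Pi\Sigma\Pi$, put*
$$\epsilon^2=\frac{k(P,Q)+\log(8/\delta)}n,\qquad\alpha^2=\langle B_0,\Sigma_\Pi(I+n\Sigma_\Pi)^{-1}B_0\rangle .$$
*Let $\eta=\epsilon^2+\alpha^2$ for (1), and $\eta=\epsilon^2+\alpha^2+n^{-1/2}\|B_0\|_w$ for (2). If $\epsilon$ is below an absolute constant, then with probability at least $1-2\delta$,*
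$$\|\hat B-B_\dagger\|_\Sigma^2\le C(\eta+\eta^2),$$
*where $C$ depends only on $\delta$ and an upper bound for $\Delta$.*

*Proof.* For (1), let $\mathcal C=\{B:\operatorname{rank}(PBQ)\le2r\}$ and read $\|\cdot\|_w$ as zero. For (2), let $\mathcal C$ be the whole space. Define
$$\|B\|_\Pi^2=\|B\|_\Sigma^2+\|\Pi B\|_F^2/n,\qquad h(B)=\epsilon\|B\|_\Pi+n^{-1/2}\|B\|_w,$$
and $T=\{B\in\mathcal C:h(B)\le1\}$.

*Gaussian width.* We claim that, for $W\sim N(0,\Sigma)$,
$$E\sup_T\langle W,B\rangle\le C\sqrt n.\tag{6}$$
Let $\mathcal P$ be the $\|\cdot\|_\Pi$-orthogonal projection onto the range of $\Pi$. On that range, $\|B\|_\Pi^2=\langle B,(\Sigma_\Pi+I/n)B\rangle$. By Cauchy–Schwarz, $\langle W,\mathcal PB\rangle\le\rho_0\|B\|_\Pi$ for all $B$, where $E\rho_0^2=\operatorname{df}(\Sigma_\Pi)$.

Define $Z$ by $\langle Z,B\rangle=\langle W,(I-\mathcal P)B\rangle$. Since $(I-\mathcal P)B=(I-\mathcal P)(PBQ)$, we have $Z=PZQ$ and
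$$s(B)\le\min\{\|B\|_\Pi,\|PBQ\|_\Sigma\}.$$
For (1), apply Lemma 5(i) to $Z$ on the ranges of $P$ and $Q$.

For (2), the second bound on $s$ gives $EZZ^T\preceq D_1$ and $EZ^TZ\preceq D_2$. On the ranges of $P$ and $Q$ we have $A_1^{-1},A_2^{-1}\preceq mI$. With (5), this shows that $(2m)^{-1/2}A_1^{-1/2}ZA_2^{-1/2}$ satisfies the hypothesis of Lemma 5(ii). Thus
$$\langle Z,B\rangle\le4\sqrt2\,\|B\|_w+\rho\|B\|_\Pi .$$
In both cases $E(\rho_0+\rho)\le C\sqrt{k(P,Q)}\le C\epsilon\sqrt n$, which proves (6).

*Uniform deviations.* There is an absolute constant $C_1$ such that, with probability at least $1-\delta$, all $B\in\mathcal C$ satisfy
$$\max\big\{|\langle\hat d-d,B\rangle|,\ \big|\|B\|_S-\|B\|_\Sigma\big|,\ |\langle(S-\Sigma)B_\dagger,B\rangle|\big\}\le C_1h(B).\tag{7}$$
To see this, take $u^2=\log(8/\delta)$, so that $u\sup_T\|B\|_\Sigma\le\sqrt n$. The first bound follows from (6) and Gaussian concentration, since $\hat d-d\sim N(0,2\Sigma/n)$. The matrix $S$ is the sample second moment of $\nu=2n-2$ independent $N(0,\Sigma)$ matrices $Y_i$, so Lemma 2(i) gives the second.

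For the third, let $e=B_\dagger/\|B_\dagger\|_\Sigma$ and $\gamma_i=\langle Y_i,e\rangle$. Then $Y_i'=Y_i-\gamma_i\Sigma e$ is independent of $\gamma_i$ and has covariance at most $\Sigma$. Moreover,
$$\langle(S-\Sigma)e,B\rangle=(|\gamma|^2/\nu-1)\langle\Sigma e,B\rangle+\nu^{-1}\sum_i\gamma_i\langle Y_i',B\rangle .$$
By Bernstein's inequality, $\big||\gamma|^2/\nu-1\big|\le C\epsilon$, which controls the first term. Given $\gamma$, the second term is a Gaussian process with covariance at most $C\Sigma/n$. It is controlled by (6), comparison and concentration. The total failure probability is at most $6e^{-u^2}\le\delta$.

*Basic inequality.* Let $B_\circ$ minimize $\|B-B_\dagger\|_\Sigma^2+\|\Pi B\|_F^2/n$ subject to $PBQ=PB_\dagger Q$. The minimum is $c_\Delta^2\alpha^2\le\alpha^2$. The point $B_\circ$ is feasible, $\|B_\circ\|_w\le\|B_0\|_w$, and $H=\hat B-B_\circ\in\mathcal C$.

Put $\mathcal Q(B)=\|B\|_S^2+\langle\hat d,B\rangle^2/4$ and $e_0=\langle\hat d-d,B_\dagger\rangle/4$. Then
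$$\nabla L(B_\dagger)=(S-\Sigma)B_\dagger-c_\Delta(\hat d-d)+e_0\hat d.$$
Expanding the quadratic $L$ at $B_\dagger$ gives
$$L(\hat B)-L(B_\circ)\ge\langle\nabla L(B_\dagger),H\rangle+\tfrac14\mathcal Q(H)-\mathcal Q(B_\circ-B_\dagger).$$
We also have
$$|e_0\langle\hat d,H\rangle|\le\tfrac1{16}\langle\hat d,H\rangle^2+4e_0^2,$$
$$\|\Pi\hat B\|_F^2\ge\tfrac12\|\Pi H\|_F^2-\|\Pi B_\circ\|_F^2,\qquad\|\hat B\|_w\ge\|H\|_w-\|B_\circ\|_w .$$

Let $x^2=\|H\|_S^2+\|\Pi H\|_F^2/n$ and $y=n^{-1/2}\|H\|_w$. Comparing the criterion at $\hat B$ and $B_\circ$, and using (7), we obtain
$$\tfrac14x^2+\omega y\le2C_1h(H)+b,\tag{8}$$
where
$$b=\mathcal Q(B_\circ-B_\dagger)+4e_0^2+\alpha^2+2\omega n^{-1/2}\|B_0\|_w+1/n .$$
Since $E\mathcal Q(B_\circ-B_\dagger)\le(2+\Delta^2)\alpha^2$ and $Ee_0^2\le1/n$, we have $b\le C\eta$ with probability at least $1-\delta$.

By (7), $\|H\|_\Pi\le x+C_1h(H)$. If $C_1\epsilon\le1/2$, this implies
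$$h(H)\le2\epsilon x+2y,\qquad\|H\|_\Pi\le2x+2C_1y.\tag{9}$$
For $\omega\ge4C_1+1$, inequalities (8) and (9) give $x^2/8+y\le32C_1^2\epsilon^2+b\le C\eta$. The result follows from (9) and $\|\hat B-B_\dagger\|_\Sigma\le\|H\|_\Pi+\alpha$. ∎

The last two lemmas serve the lower bound. The first uses Fernique's rotation argument.

**Lemma 7.** *For real standard normal $V$, $\operatorname{pr}\{f(V)\ge c\ell_1\}\ge1/4$.*

*Proof.* Let $V'$ be an independent copy of $V$, and let $V_\pm=(V\pm V')/\sqrt2$. These two matrices are independent and standard normal. Since $VV^T\preceq4V_\pm V_\pm^T+2V'V'^T$, Lemma 1(i) gives $f(V)\le4f(V_\pm)+2f(V')$.

Let $s>0$ be an upper quartile of $f(V)$, and let $x\ge s$. If $f(V')\le s$ and $f(V)>6x$, then both $f(V_+)$ and $f(V_-)$ exceed $x$. Hence $\frac34\operatorname{pr}(f>6x)\le\operatorname{pr}(f>x)^2$. By induction, $\operatorname{pr}(f>6^js)\le3^{-2^j}$ for all $j\ge0$. Summing gives $\ell_1\le Cs$. ∎

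**Lemma 8.** *Let $\mathcal E_\theta(g)$ be the excess risk of a rule $g$ for the classes $N(0,I)$ and $N(\theta,I)$. If $|\theta|,|\theta'|\in[a,b]$ with $0<a\le1$, then*
$$\mathcal E_\theta(g)+\mathcal E_{\theta'}(g)\ge c(a,b)\,|\theta-\theta'|^2 .$$

*Proof.* Let $z\sim N(0,I)$ and $l_\theta=\langle\theta,z\rangle-|\theta|^2/2$. Then $\mathcal E_\theta(g)$ is the expectation of $|e^{l_\theta}-1|/2$ over the set where $g$ differs from the Bayes rule.

Let $\tau=\operatorname{pr}(l_\theta l_{\theta'}<0)$ and $x=a\tau/4$. Each of the events $|l_\theta|\le x$ and $|l_{\theta'}|\le x$ has probability at most $\tau/4$. So, with probability at least $\tau/2$, the two Bayes rules disagree and both $|e^{l_\theta}-1|$ and $|e^{l_{\theta'}}-1|$ are at least $x/2$. There $g$ must differ from one of them. Hence
$$\mathcal E_\theta(g)+\mathcal E_{\theta'}(g)\ge a\tau^2/32.\tag{10}$$

Comparing the masses of the two Bayes half-spaces gives
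$$\tau\ge|\Phi(|\theta|/2)-\Phi(|\theta'|/2)|\ge c(b)\,\big||\theta|-|\theta'|\big|.$$
Now translate the second half-space so that its boundary is at distance $|\theta|/2$ from the origin. The disagreement probability becomes at most $2\tau$.

Let $\varphi$ be the angle between $\theta$ and $\theta'$. Work in a plane containing both, adding a coordinate if necessary. On each centered circle of radius at least $b$, the two half-spaces cut arcs of a common angle in $[2\pi/3,\pi]$, rotated by $\varphi$. Their symmetric difference has angle at least $\varphi$. Thus $2\tau\ge e^{-b^2/2}\varphi/(2\pi)$. Since $|\theta-\theta'|\le\big||\theta|-|\theta'|\big|+b\varphi$, the claim follows from (10). ∎

## Appendix B. Proof of Theorems

**Proof of Theorem 2.** The upper bound is in Lemma 4. For the lower bound, fix $P$ and $Q$. The operator $T_VT_V^*$ is the sum of the positive semidefinite maps
$$B\mapsto PBVV^T/r\qquad\text{and}\qquad B\mapsto(I-P)BVV^T/r .$$
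The first has rank at most $r\operatorname{rank}P$. The second has mean $\mathcal L_{I-P}\preceq\Pi$. Since $f(V)=\operatorname{df}(\Sigma^{1/2}T_VT_V^*\Sigma^{1/2})$, Lemma 1(i) and Jensen's inequality give $\ell_1\le k(P,Q)$. The same argument applies to $\ell_2$. ∎

**Proof of Theorem 1(a) and of the bound in Theorem 3.** Constants here may depend on $t$ and $\delta$. It suffices to obtain a failure probability that is an absolute multiple of $\delta$. We may assume that $k_n/n$ is below a small constant, since otherwise the bounds are trivial. By (3), $n$ is then large.

Theorem 2 and Lemma 4 give $k(P,Q)\le Ck_n$ with probability at least $1-\delta$. Condition on such $P$ and $Q$. In particular, $m/n$ is small.

We first verify (5). Write $A_1=\hat D_1+P/m$. For fixed $v$, the quantity $v^T\hat D_1v$ is an average of $n$ independent nonnegative Gaussian quadratic forms with mean $v^TD_1v$. By Bernstein's inequality, its relative error exceeds $1/4$ with probability at most $2e^{-c_0n}$, where $c_0$ is absolute. A $1/4$-net of the ellipsoid $v^TD_1v=1$ in the range of $D_1$ needs at most $9^m$ points. Therefore (5) fails with probability at most $4\cdot9^me^{-c_0n}\le\delta$.

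The projections and weights are independent of $B_0$, whose entries are uncorrelated with variance $t^2$. Hence
$$E\alpha^2=t^2\operatorname{df}(\Sigma_\Pi)/n\le Ck_n/n .$$
Since $E\operatorname{tr}A_1$ and $E\operatorname{tr}A_2$ are at most 2,
$$E\|B_0\|_w\le t\sqrt{m/r}\;E\big(\|A_1^{1/2}U\|_F\|A_2^{1/2}V\|_F\big)\le2t\sqrt{rm}\le C\sqrt{k_n}.$$
By Lemma 1(iii) and $E\Delta^2=t^2$, we have $c\le\Delta\le C$ with probability at least $1-\delta$. Markov's inequality and Lemma 6 now give
$$\|\hat B_{\rm rank}-B_\dagger\|_\Sigma^2\le Ck_n/n,\qquad\|\hat B_{\rm conv}-B_\dagger\|_\Sigma^2\le C(k_n/n)^{1/2},$$
outside an event whose probability is at most an absolute multiple of $\delta$. In particular, $\hat B\ne0$.

Let $\varphi$ be the $\Sigma$-angle between $\hat B$ and $B_0$, and put
$$\zeta=\frac{\langle\bar X_1+\bar X_2-\mu_1-\mu_2,\hat B\rangle}{2\|\hat B\|_\Sigma}.$$
The sum $\bar X_1+\bar X_2$ is independent of $(\hat d,S)$ given $B_0$, so $\zeta\sim N\{0,1/(2n)\}$. The classification error is the average of the two values $\Phi(-\tfrac12\Delta\cos\varphi\pm\zeta)$. Taylor's theorem gives
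$$\mathcal E\le C\{\Delta(1-\cos\varphi)+\zeta^2\}\le C\Big(\Delta\frac{\|\hat B-B_\dagger\|_\Sigma^2}{\|B_\dagger\|_\Sigma^2}+\zeta^2\Big).\tag{11}$$
Since $\|B_\dagger\|_\Sigma\ge c$ and $k_n\ge1/2$, both bounds follow. ∎

**Proof of Theorem 1(b).** Subtract $\mu_1$ and whiten. The classes become $N(0,I)$ and $N(\theta,I)$, with $\theta=t\Sigma^{1/2}T_VU$. Let $\lambda_j$ be the eigenvalues of $\Gamma(V)$. Given $V$ and the data, $\theta$ is Gaussian, and its covariance has trace
$$\sum_j\frac{t^2\lambda_j}{1+3nt^2\lambda_j}\ge\min(t^2,1/3)\,\frac{f(V)}n .$$

Let $\theta'$ be a conditionally independent draw from this distribution. For any fitted rule $\hat g$, the pairs $(\theta,\hat g)$ and $(\theta',\hat g)$ have the same law. By Lemma 7 and Lemma 1(iii), $|\theta-\theta'|^2\ge c(t)\ell_1/n$ with probability at least $1/8$.

Choose $a\le1$ and $b$, depending only on $t$, with $\operatorname{pr}(|\theta|\notin[a,b])\le1/32$. By Lemma 8,
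$$\operatorname{pr}\{\mathcal E_\theta(\hat g)+\mathcal E_{\theta'}(\hat g)\ge c(t)\ell_1/n\}\ge1/16 .$$
The two summands have the same law, so $\operatorname{pr}\{\mathcal E_\theta(\hat g)\ge c(t)\ell_1/(2n)\}\ge1/32$. Conditioning on $U$ instead gives the same statement with $\ell_2$. Theorem 2 gives $\max(\ell_1,\ell_2)\ge k_n/36$, which completes the proof. ∎

**Proof of the equivalence in Theorem 3.** Statement 1 implies statement 2 by Theorem 1(b). Statement 2 implies statement 3 by the bound proved above. Statement 3 trivially implies statement 1. ∎

**Proof of Proposition 1.** All claims hold with probability tending to one, and constants may depend on $t$. By the law of large numbers, $\Delta$, $\|JB_0\|_F/a$ and $\|B_0\|_2/p$ all tend to $t$.

Let $x(B)=(\langle X_i-\mu_1,B\rangle)_{i\le6n}$. For any positive tuning parameter, the estimator $\tilde B$ has the least nuclear norm among matrices with the same $x(B)$.

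The matrices supported on the block and orthogonal to $d$ form a space of dimension at least $a^2-1\ge24n$. On this space, $x(\cdot)$ is a Gaussian matrix with independent entries of a common variance at least $1/(2a^2)$. It therefore has a right inverse of bounded norm. Since these matrices have rank at most $a$,
$$\|\tilde B\|_*\le C\sqrt a\,|x(\tilde B)|.$$

Next, split $X_i-\mu_1$ into its mean and two independent noises with covariances $J/(2a^2)$ and $I/(2p^2)$. Uniformly in $B$:

* the mean contributes at most $C\sqrt n\,\|B\|_\Sigma$ to $|x(B)|$;
* the first noise contributes at most $C\|JB\|_F\le Ca\|B\|_\Sigma$;
* the second noise contributes at most $C(\sqrt n\,\|B\|_\Sigma+p^{-1/2}\|B\|_*)$, by Lemma 2(i) with $u=\sqrt n$, because its expected spectral norm is $O(p^{-1/2})$.

Since $a\asymp\sqrt n$ and $a=o(p)$, these bounds give
$$\|\tilde B\|_*\le Cn^{3/4}\|\tilde B\|_\Sigma=o(p)\,\|\tilde B\|_\Sigma .$$
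Therefore
$$|\langle d,\tilde B\rangle|\le\frac{\|JB_0\|_F\|J\tilde B\|_F}{2a^2}+\frac{\|B_0\|_2\|\tilde B\|_*}{2p^2}\le\{t/\sqrt2+o_p(1)\}\|\tilde B\|_\Sigma .$$
A linear rule with direction $\tilde B\neq0$ has error at least $\Phi\{-|\langle d,\tilde B\rangle|/(2\|\tilde B\|_\Sigma)\}$, whatever its intercept. If $\tilde B=0$, the error is $1/2$. ∎
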